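# Optimal Adaptive Experimental Design for the Normalized IPW Estimator: Overlap Thresholds at $T^{-5/4}$ and $T^{-3/2}$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The *inverse probability weighted* (IPW) estimator of a treatment effect is usually reported in its *normalized* (Hájek) form. Kato (2020) reports this form after an adaptive experiment, but derives the optimal allocation and the regret for the unnormalized one. This paper asks what the best adaptive design is for the estimator that is actually reported.

The answer depends on the smallest permitted assignment probability $\varepsilon$. With $T$ subjects, no policy improves the first-order mean squared error of the best fixed allocation as long as $\varepsilon\gg T^{-5/4}$, although a single weight may then far exceed the sample size. When $\varepsilon\ll T^{-3/2}$, a data-driven policy brings the same estimator down to the semiparametric efficiency bound. Both exponents are sharp. Between them the efficiency bound is out of reach unless a fixed allocation attains it, and for an explicit family of distributions we compute a third limit exactly.

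The lower bounds use a *martingale* that is exactly related to the normalized estimator, in place of a linearization. The upper bounds use an algorithm that steers the estimator with a few nearly deterministic assignments and repairs an extreme weight in one arm through the other arm.

# Chapter 1. Introduction

The error of the unnormalized IPW estimator is an average of martingale differences. Its mean squared error (MSE) is therefore a sum over rounds, and the best policy minimizes each term separately. This is why a fixed allocation is the right benchmark in the regret analysis of Kato (2020).

The normalized estimator is a difference of two ratios, and its MSE has no such decomposition. A later assignment might cancel an earlier error. We determine when this is possible.

## 1.1 Previous Research

**Adaptive Allocation:** Hahn et al. (2011) minimize the efficiency bound over the assignment probability. Kato et al. (2020) and Cook et al. (2023) attain the minimum sequentially with augmented estimators, and Armstrong (2022) shows that no design and estimator can improve on it. Dai et al. (2023) study the regret of the unnormalized estimator. Li and Zhao (2026) allow vanishing probabilities in a central limit theorem for it. For bounded outcomes, their Lindeberg-type condition holds when $\varepsilon\gg T^{-1/2}$.

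**Normalized Estimators:** Section 3.2 of Kato (2020) treats the two IPW estimators as asymptotically equivalent. In general they are not, since the variance of the normalized one involves centered outcomes (see Khan and Ugander, 2023). Minimizing that variance over fixed designs is classical in importance sampling (Hesterberg, 1988), and adaptive schemes aim at the same optimum (Branchini and Elvira, 2025). We know of no earlier result on how small $\varepsilon$ may be before an adaptive policy has a smaller first-order MSE.

**Efficiency by Design:** Stratification and covariate balancing can make simple estimators efficient (Cytrynbaum, 2021; Bai et al., 2023; Li and Simchi-Levi, 2026). Our steering step borrows this idea, and the idea of correcting an imbalance by a biased coin (Efron, 1971). Here, however, every subject is weighted by the actual history-dependent probability, so every correction risks an enormous weight.

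## 1.2 Where the Exponents Come From

This section is only a heuristic. Suppose that we *withhold* an arm from selected subjects, by giving it probability $\varepsilon$. Each such round moves the estimator by about $1/T$, so about $\sqrt T$ rounds cancel a typical imbalance.

With probability about $\varepsilon\sqrt T$, a withheld arm is drawn anyway. We call this an *accident*. It fixes the mean of that arm at a single outcome and causes an error of order one. Steering therefore pays when $\varepsilon\sqrt T\ll 1/T$, which gives the exponent $3/2$.

If enough rounds remain, we may be able to shift the mean of the other arm by the same amount. This repair takes order $T$ rounds and suffers a second accident with probability about $\varepsilon T$. The condition becomes $\varepsilon\sqrt T\cdot\varepsilon T\ll1/T$, which gives $5/4$.

## 1.3 Our Contributions

- We prove that the best fixed allocation is first-order optimal among all adaptive policies when $\varepsilon\gg T^{-5/4}$. The policies need not converge and may know the distribution.
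- We attain the efficiency bound when $\varepsilon\ll T^{-3/2}$, without smoothness assumptions.
- We bound the optimal MSE between the two thresholds, and show by exactly solved examples that neither exponent can be changed.

## 1.4 Organization of this Paper

Chapter 2 sets up the problem and states the main theorem. Chapter 3 gives the lower bounds. Chapters 4 and 5 describe and analyze the algorithm, and Chapter 6 solves two examples.

# Chapter 2. Problem Formulation

Subjects $(X_t,Y_t(1),Y_t(0))$, $t\le T$, are i.i.d. The feature $X_t$ lies in a unit cube and $Y_t(d)\in[0,1]$. Let $\mathcal F_t$ be the history after round $t$. A policy $\Pi$ assigns $D_t=1$ with probability
$$\pi_t=\pi_t(X_t,\mathcal F_{t-1})\in[\varepsilon,1-\varepsilon]$$
and observes $Y_t=Y_t(D_t)$. Both $\Pi$ and $\varepsilon>0$ may depend on $T$.

Let $\mu_d$ be the mean of $Y(d)$, and let $\mu_d(x)$ and $\sigma_d^2(x)$ be its conditional mean and variance. We assume that $\sigma_d^2(x)\ge v$ for a known $v>0$. Put
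$$m_d(x)=\mu_d(x)-\mu_d,\qquad \omega_d(x)=\sqrt{\sigma_d^2(x)+m_d^2(x)}.$$

## 2.1 Parameter of Interest and Normalized IPW Estimator

The target is $\theta=\mu_1-\mu_0$. Define
$$w_{t,1}=\frac{I[D_t=1]}{\pi_t},\qquad w_{t,0}=\frac{I[D_t=0]}{1-\pi_t},\qquad w_t=w_{t,1}+w_{t,0},$$
$$y_t=Y_t-\mu_{D_t},\qquad N_{t,d}=\sum_{i\le t}w_{i,d},\qquad M_{t,d}=\sum_{i\le t}w_{i,d}y_i.$$
The estimator in equation (3.1) of Kato (2020) is
$$\hat\theta=\frac{\sum_t w_{t,1}Y_t}{N_{T,1}}-\frac{\sum_t w_{t,0}Y_t}{N_{T,0}},$$
where we read $0/0$ as $0$. Its error $e=\hat\theta-\theta$ satisfies $|e|\le2$.

The usual linear approximation of $e$ is the average of $z_t=(w_{t,1}-w_{t,0})y_t$, and
$$\mathbb E[z_t^2\mid\mathcal F_{t-1},X_t]=\frac{\omega_1^2(X_t)}{\pi_t}+\frac{\omega_0^2(X_t)}{1-\pi_t}.\tag{2.1}$$
The best fixed allocation is thus $\omega_1/(\omega_1+\omega_0)$. Its asymptotic variance, and the minimized efficiency bound of Hahn et al. (2011), are respectively
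$$V_{\rm H}=\mathbb E(\omega_1+\omega_0)^2,\qquad V_{\rm E}=\mathbb E(\sigma_1+\sigma_0)^2+\mathbb E(m_1-m_0)^2.$$
By the Cauchy–Schwarz inequality, $V_{\rm H}-V_{\rm E}=2\mathbb E[\omega_1\omega_0+m_1m_0-\sigma_1\sigma_0]\ge0$. Equality holds only if $m_1/\sigma_1=-m_0/\sigma_0$ almost surely. We write
$$V(s)=sV_{\rm E}+(1-s)V_{\rm H}.$$

## 2.2 Risk of a Policy

A policy that knows $\theta$ could steer toward it, so we use a local minimax risk. Identify a distribution $P$ with the law of $X$ and the two conditional laws of $Y(d)$. Fix $\alpha_T\to0$ with $\alpha_T\sqrt T\to\infty$. Let $\mathcal N_T$ contain every $P'$ whose three laws have densities in $[1-\alpha_T,1+\alpha_T]$ with respect to those of $P$. Define
$$R_T=\inf_\Pi\ \sup_{P'\in\mathcal N_T}T\,\mathbb E_{P',\Pi}\big(\hat\theta-\theta(P')\big)^2.$$
On $\mathcal N_T$, supports do not change, and conditional moments change by $O(\alpha_T)$ uniformly in $x$.

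In the proofs, $T$ is large and moments refer to the member of $\mathcal N_T$ that generates the data. The values $V_{\rm H}$ and $V_{\rm E}$ refer to $P$. Constants $C$ do not depend on $T$, on $\varepsilon$ or on that member.

## 2.3 Main Theorem

Let $I_d$ be the smallest closed interval containing the support of $Y(d)-\mu_d$. For $s\in(0,1)$ and $r\in I_d$, put
$$F^+(c)=s(c-r)-(1-s)\mathbb E(m_d(X)-c)^+,$$
$$F^-(c)=s(r-c)-(1-s)\mathbb E(c-m_d(X))^+,$$
$$J_d(s,r)=\{c:\ F^+(c)\le0,\ F^-(c)\le0\}.$$
Informally, if arm $d$ has centered mean $r$ at time $sT$, then $J_d(s,r)$ is the set of final means that can be reached by withholding it.

Call $s$ *late* if there is $\gamma>0$ such that
$$\mathbb P\big(\operatorname{dist}(Y(d)-\mu_d,\,J_{1-d}(s,r))\ge\gamma\ \big|\ X=x\big)\ge\gamma\tag{2.2}$$
for both $d$, almost every $x$ and all $r\in I_{1-d}$. Define
$$\overline s=\inf\{s:\ s\text{ is late}\},$$
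$$\underline s=\sup\{s:\ I_d\subset J_{1-d}(s,0)\text{ for some }d\text{ with }\mathbb Em_d^2>0\},$$
where $\sup\emptyset=0$.

**Lemma 2.3.1.** The set $J_d(s,r)$ is an interval that contains $r$ and has length at most $(1-s)|I_d|$. Moreover, $\overline s<1$.

**Theorem 2.3.1.** Let $\varepsilon\to0$.

1. If $\varepsilon T^{5/4}\to\infty$, then $R_T\to V_{\rm H}$.
2. If $\varepsilon T^{5/4}\to0$ and $\varepsilon T^{3/2}\to\infty$, then $V(\overline s)\le\liminf R_T\le\limsup R_T\le V(\underline s)$.
3. If $\varepsilon T^{3/2}\to0$, then $R_T\to V_{\rm E}$.

Since $\overline s<1$, the efficiency bound is unattainable in the second regime whenever $V_{\rm H}>V_{\rm E}$. The theorem combines Theorems 3.2.1 and 5.2.1 below.

## 2.4 Proof of Lemma 2.3.1

The functions $F^+$ and $-F^-$ increase with slopes in $[s,1]$, and $F^\pm(r)\le0$. Hence $J_d(s,r)$ is an interval containing $r$.

Let $L$ be the right endpoint of $I_d$ and $c=sr+(1-s)L$. Then $F^+(c)\ge s(c-r)-(1-s)(L-c)=0$. With the same argument on the left, this gives $J_d(s,r)\subset sr+(1-s)I_d$.

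If (2.2) fails at some $(d,x,r)$, the second moment about the midpoint of $J_{1-d}(s,r)$ gives
$$v\le\big((1-s)/2+\gamma\big)^2+4\gamma.$$
This is false for $s$ near $1$ and small $\gamma$. □

# Chapter 3. Lower Bounds for Samples with Extreme Weights

## 3.1 A Martingale for the Normalized Estimator

A ratio estimator becomes unbiased when the sample is drawn with probability proportional to its denominator (Lahiri, 1951; Midzuno, 1951). Following this idea, we multiply the error by both denominators. Put
$$u_{t,d}=\frac{N_{t,d}+T-t}{T},\qquad a_{t,d}=\frac{M_{t,d}}T,\qquad G_t=a_{t,1}u_{t,0}-a_{t,0}u_{t,1},$$
$$W_t=\frac{w_t}T,\qquad \kappa=\max\Big(1,\frac1{\varepsilon T}\Big).$$
The processes $u_{t,d}$ and $a_{t,d}$ are martingales, $|a_{t,d}|\le u_{t,d}$, and $W_t\le\kappa$.

**Lemma 3.1.1.** The process $G_t$ is a martingale with $G_T=u_{T,1}u_{T,0}\,e$. For every stopping time $\tau\le T$,
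$$G_\tau^2\le(u_{\tau,1}^2+\kappa)(u_{\tau,0}^2+\kappa)\,\mathbb E[e^2\mid\mathcal F_\tau].$$

Let $\xi_t=(a_{t,1},a_{t,0},u_{t,1}-1,u_{t,0}-1)$. Fix $s\in[0,1)$ and a sufficiently small $\delta\in(0,1/5]$. Put $t_0=\lceil sT\rceil$ and
$$A=\{\|\xi_{t_0}\|_\infty\le\delta/2\}.$$
Let $\tau$ be the first $t>t_0$ with $\|\xi_t\|_\infty>\delta$, or $T$ if there is none. Put $B=A\cap\{\|\xi_\tau\|_\infty>\delta\}$. This is the event on which linearization breaks down after time $t_0$. The next lemma charges it to the MSE.

**Lemma 3.1.2.** For every policy, with $C_\delta$ depending also on $\delta$:

(a) $\mathbb E[1+|G_\tau|;B]\le C_\delta\,\kappa^2\,\mathbb Ee^2$.

(b) If $s$ is late, then $\mathbb E[1+|G_\tau|;B]\le C_\delta\,\kappa\,\mathbb Ee^2$.

The thresholds are the points at which $\kappa^2$ and $\kappa$ reach $\sqrt T$.

## 3.2 Lower Bounds on the Mean Squared Error

**Lemma 3.2.1.** Consider distributions in $\mathcal N_T$ and policies with $T\mathbb Ee^2=O(1)$. Suppose that either $s=0$ and $\varepsilon T^{5/4}\to\infty$, or $s$ is late and $\varepsilon T^{3/2}\to\infty$.

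Let $\psi_t=\psi^{(T)}(X_t,D_t,Y_t)$ be uniformly bounded martingale differences, and put $S_t=T^{-1/2}\sum_{i\le t}\psi_i$. Let $\ell(x)$ be the infimum, over the assignment probability in $(0,1)$, of $\mathbb E[(z_t-\psi_t)^2\mid X_t=x]$. If $\mathbb E\ell(X)\to\ell_\infty$, then
$$\liminf\mathbb E(\sqrt T e-S_T)^2\ge(1-s)\ell_\infty.$$

**Theorem 3.2.1.**

1. If $\varepsilon T^{5/4}\to\infty$, then $\liminf T\mathbb E_Pe^2\ge V_{\rm H}$ for every sequence of policies.
2. If $\varepsilon T^{3/2}\to\infty$, then $\liminf T\mathbb E_Pe^2\ge(1-\overline s)V_{\rm H}$ for every sequence of policies, and $\liminf R_T\ge V(\overline s)$.
3. For any $\varepsilon$, $\liminf R_T\ge V_{\rm E}$.

The third part is known (Armstrong, 2022) and comes out of the proof of the second.

## 3.3 Proofs

We use $\varphi(x)=\min(x^2,|x|)$ and the Huber functions $H_K$, whose properties are listed in Proposition A.1. Write $\mathcal H_t=\sigma(\mathcal F_{t-1},X_t,D_t)$, and let $\Delta$ denote a one-round increment.

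### 3.3.1 Proof of Lemma 3.1.1

The formula for $G_T$ is immediate, and both sides vanish if an arm is empty. Put $u_d^-=u_{t-1,d}-1/T\ge0$. Since $w_{t,1}w_{t,0}=0$,
$$T\Delta G_t=y_t(w_{t,1}u_0^--w_{t,0}u_1^-)+a_{t-1,1}(w_{t,0}-1)-a_{t-1,0}(w_{t,1}-1).\tag{3.1}$$
Each term has mean zero given $\mathcal F_{t-1}$.

Next, $u_{t,d}^2=(u_d^-)^2+O_d$, where $O_d\ge0$ and $O_1O_0=0$. The two squares therefore have nonpositive conditional covariance. Also,
$$\mathbb E[u_{t,d}^2\mid\mathcal F_{t-1}]\le u_{t-1,d}^2+\frac1{\varepsilon T^2}\le u_{t-1,d}^2+\frac\kappa T.$$
It follows that $\prod_d\big(u_{t,d}^2+\kappa(T-t)/T\big)$ is a supermartingale, with final value $u_{T,1}^2u_{T,0}^2$. Now apply the conditional Cauchy–Schwarz inequality to $G_\tau=\mathbb E[u_{T,1}u_{T,0}e\mid\mathcal F_\tau]$. □

### 3.3.2 Proof of Lemma 3.1.2

We first show that a late accident cannot be repaired reliably.

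**Lemma 3.3.1.** Let $s$ be late. There is a constant $\Lambda\ge2$ such that, for $t>t_0$,
$$\mathbb E[e^2\mid\mathcal H_t]\ge1/C\quad\text{on }A\cap\{W_t\ge\Lambda(1+u_{t-1,D_t})\}.$$

*Proof.* The slopes of $F^\pm$ are at least $s$ in absolute value, so the endpoints of $J_d$ move by $O(\alpha_T)$ on $\mathcal N_T$. After halving $\gamma$, (2.2) holds throughout $\mathcal N_T$. Take $\Lambda=32/\gamma$, $\eta=(s\gamma/16)^2$ and $\delta\le s\gamma/16$.

By symmetry, let $D_t=1$. On $A$ we have $N_{t,0}\ge(s-\delta)T$, and $r=M_{t,0}/N_{t,0}\in I_0$ is $\mathcal H_t$-measurable. With conditional probability at least $\gamma$, the value $y_t$ is at distance at least $\gamma$ from $J_0(s,r)$. Condition on such an $\mathcal F_t$. We treat $y_t$ to the right of the interval, as the other case is its mirror image.

Put $c=y_t-\gamma/2$ and $U_j=M_{j,0}-cN_{j,0}$. Then $-1\le r\le c\le1$ and $F^+(c)\ge s\gamma/2$, so
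$$U_t\le-T(s-\delta)(c-r)\le-T\big[(1-s)\mathbb E(m_0-c)^++3s\gamma/8\big].$$

Let $\mathbb Q$ be the law of the remaining rounds when an arm whose probability is below $1/(\eta T)$ is never drawn. The formulas for the weights are unchanged. The true conditional law is at least $(1-1/(\eta T))^T\mathbb Q\ge \exp(-2/\eta)\,\mathbb Q$.

Under $\mathbb Q$, each increment of $U$ has conditional mean at most $\mathbb E(m_0-c)^++4/(\eta T)$ and conditional second moment at most $4\eta T$. At most $(1-s)T$ rounds remain, so Chebyshev's inequality gives
$$\mathbb Q(U_T>0)\le\frac{4\eta T^2}{(s\gamma T/4)^2}=\frac14.$$
The remaining weights of arm 1 have total $\mathbb Q$-mean at most $2T$. Their sum exceeds $8T$ with probability at most $1/4$.

Outside these two events, $M_{T,0}/N_{T,0}\le c$ and
$$\Big|\frac{M_{T,1}}{N_{T,1}}-y_t\Big|\le\frac{N_{t-1,1}+8T}{w_t}\le\frac8\Lambda=\frac\gamma4.$$
Thus $e\ge\gamma/4$ with $\mathbb Q$-probability at least $1/2$. □

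*Proof of Lemma 3.1.2.* Let $A_t=A\cap\{\tau\ge t\}$ for $t>t_0$. On $A_t$, formula (3.1) and the lower bound on $\sigma_d^2$ give
$$|G_{t-1}|\le\tfrac12,\qquad|T\Delta G_t-z_t|\le3\delta w_t,\qquad\operatorname{Var}(\Delta G_t\mid\mathcal H_t)\ge W_t^2/C.\tag{3.2}$$
In particular, $|\Delta G_t|\le2W_t$.

**Reduction:** Since $\varphi(\Delta G_t)\ge(\Delta G_t)^2/\max(1,2W_t)$, we have $\mathbb E[\varphi(\Delta G_t)\mid\mathcal H_t]\ge\varphi(W_t)/C$ on $A_t$. Proposition A.1 then gives
$$\sum_{t>t_0}\mathbb E[\varphi(W_t);A_t]\le C\,\mathbb E[H_1(G_\tau);A].$$
Each coordinate $\xi^j$ is a martingale with $|\Delta\xi_t^j|\le W_t$. By the same proposition,
$$\mathbb E[H_1(\xi_\tau^j-\xi_{t_0}^j);A]\le4\sum_{t>t_0}\mathbb E[\varphi(W_t);A_t].$$

On $B$, the displacement $L=\|\xi_\tau-\xi_{t_0}\|_\infty$ is at least $\delta/2$. Only one of the $u_{t,d}$ increases in round $\tau$. Hence
$$1+|G_\tau|\le1+2u_{\tau,1}u_{\tau,0}\le C(1+L)\le C_\delta H_1(L).$$
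Combining these three displays,
$$\mathbb E[1+|G_\tau|;B]\le C_\delta\,\mathbb E[H_1(G_\tau);A].\tag{3.3}$$

**Part (a):** On $A$, the product in Lemma 3.1.1 is at most $C\kappa(\kappa+W_\tau^2)$. Therefore
$$\mathbb E\Big[\frac{\kappa G_\tau^2}{\kappa+W_\tau^2};A\Big]\le C\kappa^2\,\mathbb Ee^2.\tag{3.4}$$
If $W_\tau\le1$, the integrand is at least $H_1(G_\tau)/2$.

On $A_t$, the inequality $W_t>1$ forces $\tau=t$. So $A\cap\{W_\tau>1\}$ is the disjoint union of the $\mathcal H_t$-measurable events $A_t\cap\{W_t>1\}$. On each of them, (3.2) and $1<W_t\le\kappa$ give
$$H_1(G_t)\le5W_t,\qquad\mathbb E\Big[\frac{\kappa G_t^2}{\kappa+W_t^2}\,\Big|\,\mathcal H_t\Big]\ge\frac{\kappa W_t^2}{C(\kappa+W_t^2)}\ge\frac{W_t}{2C}.$$
Thus $\mathbb E[H_1(G_\tau);A]$ is at most a constant times the left side of (3.4). With (3.3), this proves (a).

**Part (b):** Let $\zeta$ be the first $t>t_0$ with $W_t\ge\Lambda(1+u_{t-1,D_t})$, or $\infty$ if there is none. On $A$ we have $\tau\le\zeta$. Lemma 3.3.1 gives
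$$\mathbb P(A,\zeta\le T)\le C\,\mathbb Ee^2.\tag{3.5}$$
On $A\cap\{\tau=\zeta\}$ we have $H_1(G_\tau)\le5\kappa$. This event contributes at most $C\kappa\mathbb Ee^2$ to $\mathbb E[H_1(G_\tau);A]$.

Now work on $A\cap\{\tau<\zeta\}$, and put $\Phi_t=\prod_d(1+u_{t,d})^2$. Here $W_\tau\le3\Lambda$, so $\Phi_\tau\le C$. In every round,
$$\frac{\Phi_t}{\Phi_{t-1}}\le\Big(1+\frac{W_t}{1+u_{t-1,D_t}}\Big)^2.$$
For $t_0<t<\zeta$, the right side is at most $1+(2+\Lambda)W_t$. For $t=\zeta$, it is at most $4\kappa W_t$. Since $\mathbb E[W_t\mid\mathcal F_{t-1}]=2/T$, for $t>\tau$ we obtain
$$\mathbb E[\Phi_t;\zeta>t\mid\mathcal F_\tau]\le C,\qquad\mathbb E[\Phi_t;\zeta=t\mid\mathcal F_\tau]\le C\kappa/T.$$
Summing gives $\mathbb E[\Phi_{\zeta\wedge T}\mid\mathcal F_\tau]\le C\kappa$.

Let $\tilde e=2$ if $\zeta\le T$, and $\tilde e=|e|$ otherwise. Then $|G_{\zeta\wedge T}|\le\Phi_{\zeta\wedge T}^{1/2}\,\tilde e$. Optional stopping and the Cauchy–Schwarz inequality give
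$$H_1(G_\tau)\le G_\tau^2\le C\kappa\,\mathbb E[\tilde e^2\mid\mathcal F_\tau].$$
By (3.5), $\mathbb E[\tilde e^2;A]\le C\mathbb Ee^2$. With (3.3), this proves (b). □

### 3.3.3 Proof of Lemma 3.2.1

In both cases $\kappa^2/T\to0$. Lemma 3.1.2(a), applied with $s=0$ and $\delta/2$, gives $\mathbb P(A)\to1$. We also have $\kappa^2=o(\sqrt T)$ in the first case and $\kappa=o(\sqrt T)$ in the second. The corresponding part of that lemma gives
$$\mathbb P(B)\to0,\qquad\sqrt T\,\mathbb E[|G_\tau|;B]\to0.\tag{3.6}$$
Fix $K\ge2$. Put $\Xi_t=\sqrt TG_t-S_t$ and $\Theta=\mathbb E[H_K(\Xi_\tau);A]$. Constants below do not depend on $\delta$ or $K$.

**Upper Bound on $\Theta$:** On $A\setminus B$ we have $\tau=T$ and $|G_T-e|\le3\delta|e|$. On $B$ we use $H_K(x)\le2K|x|$, (3.6), and $\mathbb E[|S_\tau|;B]\le C\mathbb P(B)^{1/2}$. Hence
$$\Theta\le\mathbb E(\sqrt Te-S_T)^2+C\delta+o(1).\tag{3.7}$$
In particular, $\limsup\Theta\le C$.

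**Lower Bound on $\Theta$:** We claim that on $A_t$,
$$\mathbb E[\varphi(\Delta\Xi_t)\mid\mathcal F_{t-1},X_t]\ge(\ell(X_t)-C\delta)/T.\tag{3.8}$$
By (3.2), $\sqrt T\Delta\Xi_t$ differs from $z_t-\psi_t$ by at most $3\delta w_t$. Thus $|\Delta\Xi_t|\le C_0w_t/\sqrt T$ for a constant $C_0$. Note also that $0\le\ell\le C$.

Let $E_t=\mathbb E[(z_t-\psi_t)^2\mid\mathcal H_t]$. The lower bound on $\sigma_d^2$ gives $w_t^2\le C(E_t+1)$. Using $(a+b)^2\ge(1-\delta)a^2-b^2/\delta$, we get
$$T\,\mathbb E[(\Delta\Xi_t)^2\mid\mathcal H_t]\ge(1-C\delta)E_t-C\delta.$$

If both arms have probability at least $C_0/\sqrt T$, then $\varphi(\Delta\Xi_t)=(\Delta\Xi_t)^2$, and (3.8) follows by averaging over $D_t$. Otherwise, one arm has weight $w>\sqrt T/C_0$. That arm alone contributes at least
$$\frac1w\cdot\frac{w^2}{CT}\cdot\frac{\sqrt T}{C_0w}=\frac1{CC_0\sqrt T},$$
which exceeds $\ell(X_t)/T$. This proves (3.8).

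The stopped process $H_K(\Xi_{t\wedge\tau})I[A]$, $t\ge t_0$, is a submartingale. Therefore $\mathbb P(A_t,|\Xi_{t-1}|>K/2)\le4\Theta/K^2$. Proposition A.1 and (3.8) now give
$$\Theta\ge\frac{T-t_0}{T}\,\big(\mathbb E\ell(X)-C\delta\big)^+\Big(\mathbb P(A\setminus B)-\frac{4\Theta}{K^2}\Big).$$
Combine this with (3.7), and let $T\to\infty$, $K\to\infty$ and $\delta\to0$, in this order. □

### 3.3.4 Proof of Theorem 3.2.1

We may pass to a subsequence along which the risk in question is bounded. The bounds at $P$ follow from Lemma 3.2.1 with $\psi=0$, because (2.1) gives $\ell_\infty=V_{\rm H}$.

For $R_T$ we use the information-inequality method of Hodges and Lehmann (1951) in the least favorable submodel of Armstrong (2022). With moments taken under $P$, define the bounded functions
$$f=m_1-m_0,\qquad g_d(x,y)=(2d-1)\frac{\sigma_1(x)+\sigma_0(x)}{\sigma_d(x)}\,(y-\mu_d(x)).$$
Let $P_h$ have densities $1+hf$ and $1+hg_d$ with respect to $P$. Then $P_h\in\mathcal N_T$ for $0\le h\le\alpha_T/C$, and
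$$\theta(P_h)=\mathbb E_P\big[(1+hf)\big(\theta+f+h(\sigma_1+\sigma_0)^2\big)\big].$$
This has derivative $V_{\rm E}+O(h)$.

Take policies with bounded worst-case risk on $\mathcal N_T$. Their bias is $O(T^{-1/2})$ throughout the interval. By the mean value theorem, at some point $h=h_T$ its derivative is $O(1/(\alpha_T\sqrt T))=o(1)$. We work under this $P_h$. The score increments are
$$\psi_t=\frac{f(X_t)}{1+hf(X_t)}+\frac{g_{D_t}(X_t,Y_t)}{1+hg_{D_t}(X_t,Y_t)}.$$
The likelihood ratio is a polynomial in $h$ with bounded coefficients, so differentiation gives
$$\mathbb E_h[\sqrt TeS_T]=\frac{d}{dh}\mathbb E_h\hat\theta\to V_{\rm E}.$$

For every assignment probability, the conditional means of $\psi_t^2$ and of $z_t\psi_t$ given $(\mathcal F_{t-1},X_t)$ both equal $f^2+(\sigma_1+\sigma_0)^2+O(h)$. Hence $\mathbb E_hS_T^2\to V_{\rm E}$, and (2.1) gives $\ell_\infty=V_{\rm H}-V_{\rm E}$. It follows that
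$$T\mathbb E_he^2=V_{\rm E}+\mathbb E_h(\sqrt Te-S_T)^2+o(1).$$
This proves part 3. In part 2, Lemma 3.2.1 bounds the right side below by $V(s)-o(1)$ for every late $s$. Let $s$ approach $\overline s$. □

# Chapter 4. Algorithm for Steering the Normalized Estimator

## 4.1 Estimation of the Conditional Moments

The first $n_0=\lceil T^{3/4}\rceil$ rounds form a pilot with $\pi_t=1/2$. Divide the feature space into $k_T$ congruent dyadic cubes, where $k_T\to\infty$ and $k_T\le T^{1/4}$.

Let $\hat\mu_d(x)$ and $\hat\sigma_d^2(x)$ be the pilot mean and variance of arm $d$ in the cube containing $x$. Empty averages are $0$, and the variance is clipped to $[v,1]$. Let $\hat m_d(x)$ be $\hat\mu_d(x)$ minus the overall pilot mean of arm $d$, and put $\hat\omega_d^2=\hat\sigma_d^2+\hat m_d^2$.

## 4.2 Steering and Repair

The algorithm has a parameter $s\in[0,1]$. Shortly before time $sT$, it computes a doubly robust estimate and moves the normalized estimator onto it.

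If $s=1$, put $\mathcal D=\{0,1\}$ and $\lambda=\varepsilon T^{3/2}$. If $0<s<1$, put $\mathcal D=\{1\}$ and $\lambda=\varepsilon T^{5/4}$. In both cases, let
$$b=\big\lceil\sqrt T\min(\lambda^{-1/2},T^{1/6})\big\rceil,\qquad n_1=\lfloor sT\rfloor-b.$$

**Algorithm 1**

1. **Pilot.** Run the pilot. If $s=0$, go to Step 4.

2. **Reference estimate.** Use $\pi_t=\hat\sigma_1/(\hat\sigma_1+\hat\sigma_0)$ through round $n_1$. Compute
$$\tilde\mu_d=\frac1{n_1-n_0}\sum_{n_0<t\le n_1}\big[\hat\mu_d(X_t)+w_{t,d}(Y_t-\hat\mu_d(X_t))\big],\qquad\tilde\theta=\tilde\mu_1-\tilde\mu_0.$$
For $t\ge n_1$, put $\Gamma_t=\sum_{i\le t}(w_{i,1}-w_{i,0})(Y_i-\tilde\mu_{D_i})$. Let $\varsigma\in\{-1,1\}$ be the sign of $\Gamma_{n_1}$.

3. **Steering.** Repeat the following for at most $b$ rounds, while $0<\varsigma\Gamma_{t-1}<2|\Gamma_{n_1}|$. Choose $d\in\mathcal D$ maximizing $\varsigma(2d-1)\hat m_d(X_t)$. If the maximum is positive, withhold arm $d$. Otherwise use $\pi_t=1/2$. After an accident, go to Step 5.

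4. **Remaining rounds.** Use $\pi_t=\hat\omega_1/(\hat\omega_1+\hat\omega_0)$ through round $T$, and stop.

5. **Repair.** If $s=1$, use $\pi_t=1/2$ to the end. Otherwise, let $t^*$ be the round of the accident, and put
$$c=Y_{t^*}-\tilde\theta,\qquad U_t=\sum_{i\le t}w_{i,0}(Y_i-c).$$
In each remaining round, withhold arm 0 if $U_{t-1}\ge0$ and $\hat\mu_0(X_t)>c$, or if $U_{t-1}<0$ and $\hat\mu_0(X_t)<c$. Otherwise use $\pi_t=1/2$.

In Steps 2 and 4, both arms have probability at least $\sqrt v/3$. The policy is therefore permitted once $\varepsilon\le\sqrt v/3$. The reported estimator is $\hat\theta$, computed from all $T$ subjects with their true probabilities.

# Chapter 5. Theoretical Analysis of the Algorithm

## 5.1 Convergence of the Pilot Estimators

**Lemma 5.1.1.** Uniformly on $\mathcal N_T$, the functions $\hat\mu_d,\hat m_d,\hat\sigma_d,\hat\omega_d$ converge to their targets in $L^2(X)$, in probability. For every fixed $\eta>0$,
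$$\mathbb P\big(\|\hat\mu_d(\cdot)-\mu_d(\cdot)\|_2>\eta\big)=O(T^{-1/2}).$$

## 5.2 Upper Bounds on the Mean Squared Error

**Theorem 5.2.1.** Algorithm 1 satisfies $T\mathbb Ee^2\le V(s)+o(1)$, uniformly on $\mathcal N_T$, in each of the following cases:

1. $s=0$ and $\varepsilon\to0$.
2. $0<s<\underline s$ and $\varepsilon T^{5/4}\to0$, with the arms labeled so that $\mathbb Em_1^2>0$ and $I_1\subset J_0(s',0)$ for some $s'>s$.
3. $s=1$ and $\varepsilon T^{3/2}\to0$.

In cases 1 and 3, the policy uses no knowledge of $P$ beyond $v$. In case 2, it also needs $s$ and the labeling. Letting $s\uparrow\underline s$, or taking $s=0$ when $\underline s=0$, gives the middle upper bound in Theorem 2.3.1.

## 5.3 Proofs

### 5.3.1 Proof of Lemma 5.1.1

A cube of probability $p$ contains $n\sim\mathrm{Bin}(n_0,p/2)$ pilot subjects of arm $d$. Their mean estimates the population mean on that cube with MSE at most $\mathbb E[2/(n+1)]\le4/(n_0p)$. The integrated MSE is thus at most $4k_T/n_0\le4T^{-1/2}$.

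Under $P$, the population means on the cubes converge to $\mu_d(\cdot)$ in $L^2$, by the martingale convergence theorem. On $\mathcal N_T$ they change by $O(\alpha_T)$. Markov's inequality gives the stated bound.

The same argument applies to $Y^2$ and to the overall means. The other estimators are Lipschitz functions of these quantities. □

### 5.3.2 Proof of Theorem 5.2.1

Fix any sequence of distributions in $\mathcal N_T$. Couple the experiment with a *clean run*, in which a withheld arm is never drawn in Step 3 and the other arm receives weight $1/(1-\varepsilon)$. The runs agree outside the event $\mathrm{Acc}$ of an accident. Writing $e^\circ$ for the error of the clean run, we have
$$\mathbb Ee^2\le\mathbb E(e^\circ)^2+\mathbb E[e^2;\mathrm{Acc}],\qquad\mathbb P(\mathrm{Acc}\mid\mathcal F_{n_1})\le b\varepsilon.\tag{5.1}$$
If $s=0$, there are no accidents. If $s>0$, then $\lambda\to0$, $b/\sqrt T\to\infty$ and $b=O(T^{2/3})$.

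**Linearization of the Clean Run:** All weights in this run are bounded. Outside Step 3, the increments of $N_{t,d}-t$ and $M_{t,d}$ are martingale differences, and Step 3 adds $O(b)$ to each process. By Proposition A.2, their maximal absolute values have $L^4$ norm $O(T^{2/3})$.

The final centered mean $r_d$ of arm $d$ satisfies $|r_d|\le1$ and
$$r_d=M_{T,d}/T+r_d(1-N_{T,d}/T).$$
Hence $\|r_d\|_4=O(T^{-1/3})$, and the last term has $L^2$ norm $O(T^{-2/3})$. With $Z_t=M_{t,1}-M_{t,0}$, this gives
$$\|e^\circ-Z_T/T\|_2=O(T^{-2/3}).\tag{5.2}$$

Let $\nu$ be the last round before Step 4. The later increments of $Z$ are martingale differences. By (2.1) and Lemma 5.1.1,
$$\mathbb EZ_T^2=\mathbb EZ_\nu^2+(1-s)TV_{\rm H}+o(T).\tag{5.3}$$
For $s=0$ we have $\mathbb EZ_\nu^2=O(n_0)$, which proves case 1. From now on, $s>0$.

**Effect of Steering:** We have $\|\tilde\mu_d-\mu_d\|_4=O(T^{-1/2})$ and
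$$Z_t=\Gamma_t+N_{t,1}(\tilde\mu_1-\mu_1)-N_{t,0}(\tilde\mu_0-\mu_0).$$
Consequently, $\|\Gamma_{n_1}\|_4=O(\sqrt T)$ and
$$\|Z_t-\Gamma_t-n_1(\tilde\theta-\theta)\|_2=O(T^{1/6})\qquad\text{for }t=n_1\text{ and }t=\nu.\tag{5.4}$$
Given the pilot, the summands of $\tilde\theta$ are bounded and i.i.d. with mean $\theta$. Their variance tends to $V_{\rm E}$ in probability, by Lemma 5.1.1. So $n_1^2\mathbb E(\tilde\theta-\theta)^2=sTV_{\rm E}+o(T)$.

We next show that $\mathbb E\Gamma_\nu^2=o(T)$. The stopping rule gives $|\Gamma_\nu|\le2|\Gamma_{n_1}|+C$, so $\Gamma_\nu^2/T$ is uniformly integrable. It suffices to prove convergence to zero in probability.

Suppose first that $\mathbb E_Pm_d^2>0$ for some $d\in\mathcal D$. Given $\mathcal F_{n_1}$, the process $\varsigma\Gamma_t$ in Step 3 is a stopped random walk with bounded steps. At a feature $x$, a fair coin gives mean increment $\varsigma(m_1-m_0)(x)+o_p(1)$. Withholding arm $d$ lowers this by $\varsigma(2d-1)m_d(x)+o_p(1)$. Since $\mathbb Em_d=0$, Lemma 5.1.1 shows that the drift is
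$$-\mathbb E_P\max\Big(0,\ \max_{d\in\mathcal D}\varsigma(2d-1)m_d(X)\Big)+o_p(1).$$
The leading term is strictly negative for either sign $\varsigma$.

Now $|\Gamma_{n_1}|=o_p(b)$. By Hoeffding's inequality, with probability tending to one, the unstopped walk crosses zero within $b$ steps and never rises by $T^{1/4}$ above its start. On this event, either $|\Gamma_{n_1}|\le T^{1/4}$ or $|\Gamma_\nu|\le C$. In both cases $|\Gamma_\nu|=O(T^{1/4})$.

The only other possibility is that $s=1$ and $m_1=m_0=0$ under $P$. In Step 2, the variable $z_t$ differs from the centered summand of $\tilde\theta$ by
$$\sum_d(2d-1)(w_{t,d}-1)(\hat\mu_d(X_t)-\mu_d).$$
These are martingale differences whose $L^2$ norm tends to zero. By (5.4), $\Gamma_{n_1}=o_p(\sqrt T)$, and hence $\Gamma_\nu=o_p(\sqrt T)$.

Equations (5.2)–(5.4) now give $T\mathbb E(e^\circ)^2\to V(s)$. In case 3,
$$T\mathbb E[e^2;\mathrm{Acc}]\le4Tb\varepsilon=O(\sqrt\lambda)\to0,$$
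so that case is proved.

**Effect of Repair:** Consider case 2. Under $P$, write $I_1=[-L_1,L_2]$, where $L_1,L_2>0$. Put $\eta=(s'-s)\min(L_1,L_2)/3$.

The inclusion $I_1\subset J_0(s',0)$ gives $(1-s)\mathbb E(m_0-L_2)^+\ge s'L_2$, and a corresponding inequality at $-L_1$. By monotonicity, every $y\in I_1$ satisfies
$$(1-s)\mathbb E(m_0-y)^+\ge sy^++3\eta,\qquad(1-s)\mathbb E(y-m_0)^+\ge sy^-+3\eta,\tag{5.5}$$
where $y^-=\max(-y,0)$. On $\mathcal N_T$, these hold up to $o(1)$.

Let $\mathcal E\in\mathcal F_{n_1}$ be the event that
$$\|\hat\mu_0(\cdot)-\mu_0(\cdot)\|_2\le\eta,\qquad|\tilde\theta-\theta|\le T^{-1/3},\qquad|N_{n_1,0}-n_1|+|M_{n_1,0}|\le T^{2/3}.$$
Lemma 5.1.1 and Chebyshev's inequality give $\mathbb P(\mathcal E^c)=O(T^{-1/3})$.

Condition on $\mathcal F_{t^*}$ within $\mathcal E\cap\mathrm{Acc}$, and put $y=y_{t^*}$. Then
$$c-\mu_0=y+O(T^{-1/3}),\qquad U_{t^*}=-sTy+O(T^{2/3}).$$
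A second accident has probability at most $\varepsilon T\le T^{-1/4}$. We may therefore couple again with a run in which the withheld arm is never drawn.

In that run, the increments of $U$ are bounded. When $U_{t-1}<0$, their conditional mean is
$$\mathbb E[\mu_0(X)-c;\ \hat\mu_0(X)\ge c]\ge\mathbb E(\mu_0(X)-c)^+-\eta\ge\frac{sy^++\eta}{1-s},$$
by (5.5). When $U_{t-1}\ge0$, it is likewise at most $-(sy^-+\eta)/(1-s)$. By Doob's inequality, the martingale part of $U$ stays within $T^{2/3}$ of its starting value, except with probability $O(T^{-1/3})$.

On that event, $U$ cannot stay on one side of zero from $t^*$ to $T$. Indeed, at least $(1-s)T$ rounds remain, so its total drift toward zero would exceed $|U_{t^*}|$ by at least $\eta T-O(T^{2/3})$. At its last change of side we have $|U|\le C$, and afterward its drift points toward zero. Thus $|U_T|\le C+2T^{2/3}$.

The final mean of arm 0 is $c+U_T/N_{T,0}$, and $N_{T,0}\ge sT/2$. In arm 1, the accident has weight $1/\varepsilon$, while all other weights sum to $O(T)$. Its final mean is therefore $Y_{t^*}+O(\varepsilon T)$. By the choice of $c$, we get $|e|=O(T^{-1/4})$.

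Adding the exceptional probabilities and using (5.1), we obtain
$$T\,\mathbb E[e^2;\mathrm{Acc}]\le CT\cdot b\varepsilon\cdot T^{-1/4}=O(\sqrt\lambda)\to0.\qquad\square$$

# Chapter 6. Examples

**Binary Outcomes:** Suppose that both outcomes are binary. Each value has conditional probability at least $v$. By Lemma 2.3.1, one of the two centered values is at distance at least $s/2$ from $J_{1-d}(s,r)$. Every $s\in(0,1)$ is therefore late, and $\overline s=0$. Theorem 2.3.1 gives
$$R_T\to V_{\rm H}\ \text{ if }\varepsilon T^{3/2}\to\infty,\qquad R_T\to V_{\rm E}\ \text{ if }\varepsilon T^{3/2}\to0.$$
The first limit also covers $\varepsilon\asymp T^{-5/4}$, because $R_T$ is monotone in $\varepsilon$. Thus the exponent $3/2$ is sharp.

**Outcomes with Unequal Ranges:** Let $X$ be uniform on $\{0,1\}$, and let $0<\rho<2\beta<1$. Given $X$, let $Y(0)$ and $Y(1)/\rho$ be Bernoulli with mean $1/2+\beta(2X-1)$. Direct computation gives
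$$V_{\rm H}=\frac{(1+\rho)^2}4,\qquad V_{\rm E}=V_{\rm H}-4\rho\beta^2.$$
Here $Y(1)-\mu_1=\pm\rho/2$ and $m_0=\pm\beta$. For arm 0 and every $r$,
$$F^+(\rho/2)+F^-(-\rho/2)=s\rho-(1-s)(\beta-\rho/2).$$
This sum changes sign at $s^*=(2\beta-\rho)/(2\beta+\rho)$. When $r=0$, its two terms are equal, so $\underline s\ge s^*$.

When $s>s^*$, the larger term is at least a positive constant independent of $r$. The slopes of $F^\pm$ are at most $1$ in absolute value, so one of $\pm\rho/2$ is at least that far from $J_0(s,r)$. This verifies (2.2) for $d=1$. For $d=0$, it holds as in the binary case. Hence $\overline s\le s^*$, and the two bounds of Theorem 2.3.1 coincide:
$$\lim R_T=\frac{(1+\rho)^2}4-4\rho\beta^2\times\begin{cases}0,&T^{-5/4}\ll\varepsilon\ll1,\\[2pt]\dfrac{2\beta-\rho}{2\beta+\rho},&T^{-3/2}\ll\varepsilon\ll T^{-5/4},\\[6pt]1,&\varepsilon\ll T^{-3/2}.\end{cases}$$
Thus the exponent $5/4$ is also sharp. For $\rho=\beta=0.4$, the three limits are $0.490$, about $0.405$, and $0.234$.

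# Chapter 7. Conclusion

For the normalized estimator, the best fixed allocation is the correct first-order MSE benchmark whenever $\varepsilon\gg T^{-5/4}$. This range includes probabilities far below $1/T$. For smaller $\varepsilon$, the regret against that benchmark can be negative and of the same order as the MSE itself, which never happens for the unnormalized estimator. Algorithm 1 serves to show that the thresholds are sharp. A researcher who is free to change the estimator can reach $V_{\rm E}$ more simply by augmentation.

Two cases remain open. We have not found the general limit at the critical rates $\varepsilon\asymp T^{-5/4}$ and $\varepsilon\asymp T^{-3/2}$. Between them, we have only upper and lower bounds for distributions with $\underline s<\overline s$.

# Appendix

## A Mathematical Tools

Let $H_K(x)=x^2$ for $|x|\le K$, and $H_K(x)=2K|x|-K^2$ otherwise. Put
$$\mathcal R_K(x,h)=H_K(x+h)-H_K(x)-H_K'(x)h.$$

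**Proposition A.1.** We have $\mathcal R_K\ge0$ and $\mathcal R_1(x,h)\le4\varphi(h)$. If $|x|\le K/2$, then $\mathcal R_K(x,h)\ge H_{K/2}(h)$. The last quantity is at least $\varphi(h)/2$ for $K=1$, and at least $\varphi(h)$ for $K\ge2$.

For a martingale $Z$, an event $A\in\mathcal F_{t_0}$ and a stopping time $t_0\le\tau\le T$,
$$\mathbb E[H_K(Z_\tau)-H_K(Z_{t_0});A]=\sum_{t>t_0}\mathbb E[\mathcal R_K(Z_{t-1},\Delta Z_t);A,\tau\ge t].$$

*Proof.* The inequalities follow by integrating $H_K''=2I[|x|<K]$ twice. The identity follows by telescoping, since the linear terms have mean zero. □

**Proposition A.2.** [Burkholder and Doob inequalities; Hall and Heyde (1980), Chapter 2] If a martingale starts at zero and has increments bounded by $L$, then $\|\max_{t\le n}|Z_t|\|_4\le CL\sqrt n$ for a universal constant $C$.
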